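\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bd}{\operatorname{bdiag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\title{On the repeated use of historical estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimates obtained with the help of historical estimates are published and become historical estimates themselves. Usually their standard errors are passed on and their correlations are not. We ask whether a literature that works in this way can become arbitrarily precise. We consider all linear rules for updating estimates and standard errors that do not depend on the names or units of the parameters and never understate a variance. Every such rule is shown to obey a power law of error propagation with an exponent between one and two. This yields the exact infimum, over all rules and any number of studies, of the variance that can be reported for a parameter. The infimum is the value of a semidefinite program, and it may be positive even though the pooled data identify all parameters. One explicit rule attains the parametric rate whenever the variances of any rule can tend to zero. In the two--way factorial experiment the answer depends on how the effects are coded.
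\end{abstract}

\section{Introduction}

A study that cannot estimate all the parameters of its model commonly takes some of them from earlier publications. Davidov and Rudas (2020) document this practice in epidemiology, oncology, clinical trials and the social sciences, and show how to account for the uncertainty of the borrowed values. They start from $K$ independent historical estimators, each with its own variance. In their Type I Problem these are plugged in, and in their Type II Problem they are updated using the current data.

In both cases the resulting estimators are dependent. Yet they are the historical estimates of the next study, whose authors will typically find each of them in a table next to its standard error. It is natural to ask what happens when this step is repeated indefinitely. Is there a way of analyzing and reporting studies under which the published standard errors remain valid and tend to zero?

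A single step is well understood. Cocci and Plagborg--M\o ller (2025) give standard errors that are valid under the worst--case correlations, together with the estimators that minimize them. Cha et al.\ (2026) describe the whole range of standard errors compatible with the given marginal variances. Repeated steps have been studied in engineering. Covariance intersection (Julier and Uhlmann 1997) combines estimates whose correlation is unknown, and a variance matrix is often replaced by a larger one of simpler structure (Noack et al.\ 2011, Vial et al.\ 2011). Julier (2003) showed that repeated inflation of this kind can make a filter unstable. In all of this work the meaning of the reported variances is fixed in advance, as marginal variances or as a bound on the joint variance matrix. The failure of such a method leaves open that a different convention would succeed. We know of no earlier bound covering all conventions, and of no necessary and sufficient condition for convergence.

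This communication provides both for linear analyses. The obstacle to convergence is what we call a phantom. This is a list of marginal variances which, for each study separately, belongs to a random perturbation of the parameters that the study cannot detect. The phantoms determine exactly how small a published variance can become. If there are none, then a Type II analysis followed by a minimal inflation of the variances converges at the parametric rate. The improvement over worst--case standard errors can be large. With two random designs on $K$ parameters, worst--case standard errors may never decrease once each study leaves on the order of $\log K$ directions unidentified. The rule studied here tolerates on the order of $\sqrt K$ such directions, and this order is the best possible.

Section 2 formalizes the notion of a reporting convention and Section 3 states the results. Section 4 applies them to the two--way ANOVA and to drug combination studies. Section 5 discusses their scope, and the proofs follow in the Appendix.

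\section{Notation and formulation}

The parameters $\eta_1,\eta_2,\ldots$ take values in $\R^q$; the reader may keep $q=1$ in mind. For each parameter the literature holds a \emph{record} $(\widehat\eta_k,V_k)$, consisting of an estimate and a positive definite published variance. Block diagonal matrices always have $q\times q$ blocks, $\bd(X)$ is the block diagonal part of $X$, and $\preceq$ is the Loewner order. For a vector $u$ with blocks $u_k\in\R^q$ we write $\|u\|_r=(\sum_k|u_k|^r)^{1/r}$ and $\|u\|_\infty=\max_k|u_k|$, where $|\cdot|$ is the Euclidean norm.

A study concerns finitely many parameters, stacked in a vector $\eta$. We work with the linear model to which regular problems reduce in large samples,
\[
Y=A\eta+\varepsilon,\qquad \mathbb E(\varepsilon)=0,\qquad \Var(\varepsilon)=I,
\]
where $\varepsilon$ is uncorrelated with all earlier data. We call $A$ the design. The information matrix $J=A^TA$ may be singular.

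Let $\widehat\eta$ and the block diagonal matrix $V$ collect the current records of these parameters. Every linear unbiased estimator based on $\widehat\eta$ and $Y$ has the form
\begin{equation}\label{update}
\widehat\eta\,'=W\widehat\eta+GY,\qquad W=I-GA .
\end{equation}
An \emph{update} is a quadruple $(A,V,G,V')$. It replaces $\widehat\eta$ by \eqref{update} and $V$ by a positive definite block diagonal matrix $V'$, and leaves all other records alone. In a Type I analysis the rows of $G$ belonging to the borrowed parameters are zero. A Type II analysis by generalized least squares uses
\begin{equation}\label{gls}
G=(V^{-1}+J)^{-1}A^T,\qquad\text{for which}\qquad WVW^T+GG^T=(V^{-1}+J)^{-1}.
\end{equation}
A parameter about which almost nothing is known has a very large $V_k$.

The analyst knows her own study and the records, but not how the records came about. Whether her analysis is acceptable should not depend on the units or signs in which the parameters are expressed. We therefore define a \emph{convention} to be any set $\cC$ of updates such that
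\[
(A,V,G,V')\in\cC\quad\Longrightarrow\quad (AB^{-1},\,BVB^T,\,BG,\,BV'B^T)\in\cC
\]
for every invertible block diagonal $B$. A convention may allow many analyses of the same study, and need not cover all designs. No continuity or optimality is assumed.

A \emph{history} of $\cC$ starts from unbiased and uncorrelated estimators of $\eta_1,\eta_2,\ldots$, whose variances are arbitrary positive definite matrices and are published correctly. It continues with a finite nonrandom sequence of updates from $\cC$. Each is applied to some list of distinct parameters whose current published variances are the blocks of its matrix $V$. The convention is \emph{valid} if at the end of every history
\[
\Var(\widehat\eta_k)\preceq V_k\qquad\text{for all }k.
\]
Thus we ask only that no published variance be too small. Nothing is required of the joint distribution.

To see that this is a real restriction, suppose that every analyst uses \eqref{gls} and publishes the diagonal of $(V^{-1}+J)^{-1}$. Let all studies measure the sum of two scalar parameters, so $A=(1,1)$, and start from $V=I$. The common published variance evolves by $v\mapsto v-v^2/(2v+1)$. Its values $1,2/3,10/21,\ldots$ tend to zero. However, $\widehat\eta_1-\widehat\eta_2$ never changes and has variance $2$, so one of the true variances is always at least $1/2$. This convention fails at the second study.

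\section{Results}

Theorem \ref{T.power} describes the structure of valid conventions. Theorems \ref{T.floor} and \ref{T.conv}, the main results, determine what they can achieve. Theorems \ref{T.single} and \ref{T.random} treat two classes of designs.

\subsection{Valid conventions}

For $1\le r\le2$ let $\cC_r$ be the set of all updates satisfying
\begin{equation}\label{Cr}
\|V^{1/2}W^Tc\|_r^2+|G^Tc|^2\le\|V'^{1/2}c\|_r^2\qquad\text{for all }c.
\end{equation}
When $q=1$ this amounts to assigning the standard error $(\sum_k|c_k\sigma_k|^r)^{1/r}$ to the combination $\sum_kc_k\widehat\eta_k$, where $\sigma_k^2=V_k$. For $r=1$ standard errors add linearly, and \eqref{Cr} reduces to
\[
V_k'\ge\Big(\sum_j|W_{kj}|\sigma_j\Big)^2+(GG^T)_{kk}\qquad\text{for all }k.
\]
These are the worst--case standard errors of Cocci and Plagborg--M\o ller (2025), with the current data known to be independent of the past. For $r=2$ standard errors add in quadrature, and \eqref{Cr} reads $WVW^T+GG^T\preceq V'$. The variances are then inflated enough for the next analyst to treat the estimates as independent.

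\begin{theorem}\label{T.power}
(i) For each $r\in[1,2]$ the set $\cC_r$ is a valid convention.

(ii) For every valid convention $\cC$ there is an $r\in[1,2]$ such that all updates in $\cC$ satisfy
\begin{equation}\label{power}
\|V^{1/2}W^Tc\|_r\le\|V'^{1/2}c\|_r\qquad\text{for all }c.
\end{equation}
\end{theorem}

In words, whatever a valid convention intends by its standard errors, it passes on historical uncertainty at least as cautiously as one fixed power law. The proof associates a norm with the convention and extracts an $\ell_r$ norm from it. This step is in the spirit of Krivine (1976) and uses a theorem of Aubrun and Nechita (2011).

\subsection{The smallest variance that can be published}

Now fix parameters $\eta_1,\ldots,\eta_K$ and designs $A_1,\ldots,A_S$, each with $d=Kq$ columns, and put $J_s=A_s^TA_s$. A \emph{literature} is a history, continued indefinitely, whose $t$th study concerns these parameters and has one of these designs, say $A_{s(t)}$. Parameters whose columns vanish may be left out of the update. The matrix $V(t)$, with blocks $V_k(t)$, holds the published variances after $t$ studies. We regard $V(0)$ as given.

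We call a block diagonal matrix $M$ a \emph{phantom} if there are matrices $X_1,\ldots,X_S$ with
\begin{equation}\label{phantom}
X_s\succeq0,\qquad A_sX_s=0,\qquad \bd(X_s)=M,\qquad s=1,\ldots,S.
\end{equation}
A centered random perturbation of the parameters with variance $X_s$ is invisible to design $s$. The $S$ perturbations have the same marginal variances $M_1,\ldots,M_K$, but their correlations may differ. Let $\cM$ denote the set of phantoms.

\begin{theorem}\label{T.floor}
Under any valid convention, every literature satisfies
\begin{equation}\label{bound}
M_k\preceq\tr\big(V(0)^{-1}M\big)\,V_k(t)\qquad\text{for all }M\in\cM\text{ and all }k,t.
\end{equation}
Moreover, for every $k$ and $c\in\R^q$,
\begin{equation}\label{floor}
\inf c^TV_k(t)c=\max\big\{c^TM_kc:\ M\in\cM,\ \tr\big(V(0)^{-1}M\big)\le1\big\},
\end{equation}
where the infimum is over all valid conventions, all literatures and all $t$. The infimum is unchanged if only $\cC_2$ is allowed.
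\end{theorem}

We refer to \eqref{floor} as the \emph{floor}. By \eqref{phantom} it is the value of a semidefinite program.

\begin{remark}
The floor depends on the designs only through their null spaces, so larger samples do not lower it. If $z\neq0$ lies in all the null spaces then $\bd(zz^T)$ is a nonzero phantom. Thus $\cM=\{0\}$ implies that the pooled data identify the parameters. The converse is false, as Section 4 shows.
\end{remark}

\subsection{A convention that converges whenever any does}

The \emph{minimum volume convention} uses the Type II estimator \eqref{gls} and publishes
\begin{equation}\label{minvol}
V'=\arg\min\big\{\det\widetilde V:\ \widetilde V\text{ block diagonal},\ \widetilde V\succeq(V^{-1}+J)^{-1}\big\}.
\end{equation}
In terms of $\widetilde V^{-1}$ this is the maximization of a strictly concave function, $\log\det$, over a compact convex set, so the solution is unique. The rule commutes with changes of units and is contained in $\cC_2$. Hence it is a valid convention. Similar determinant problems are used in conservative filtering (Vial et al.\ 2011); the new point is the universality established below. Note that the analyst needs no knowledge of the other designs in the literature.

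Define the convex set
\[
\cR=\{\Delta_1+\cdots+\Delta_S:\ \Delta_s\text{ symmetric and block diagonal},\ \Delta_s\preceq J_s\}.
\]
The matrices $\Delta_s$ may be indefinite. We say that a literature is run \emph{in rounds} if each successive group of $S$ studies uses every design once, in any order. Unequal frequencies are accommodated by listing a design more than once.

\begin{theorem}\label{T.conv}
The following are equivalent:
\begin{enumerate}
\item[(i)] $V(t)\to0$ for some valid convention and some literature;
\item[(ii)] $\cM=\{0\}$;
\item[(iii)] $\cR$ contains a positive definite matrix;
\item[(iv)] under the minimum volume convention, $V(t)=O(1/t)$ for every literature run in rounds.
\end{enumerate}
When these conditions hold, the literatures in (iv) satisfy
\begin{equation}\label{limit}
nV(nS)\to\Lambda_*^{-1}\qquad\text{as }n\to\infty,
\end{equation}
where $\Lambda_*$ is the unique positive definite matrix of largest determinant in $\cR$. Every literature run in rounds under $\cC_2$ satisfies $\liminf_n\det(nV(nS))\ge\det\Lambda_*^{-1}$.
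\end{theorem}

There is therefore no intermediate case. Either the variances can decrease at the same rate as in a pooled analysis of the raw data, or some parameter has a positive floor under every valid convention. The limit \eqref{limit} resembles the convergence of gradient scheduling to a proportionally fair allocation (Stolyar 2005). Here the increments are indefinite matrices, since a study may give up precision on one parameter in order to gain it on another.

\subsection{Two classes of designs}

Let $q=1$. Suppose first that each study estimates a single linear combination, so that $A_s=(a_{s1},\ldots,a_{sK})$ is a row.

\begin{theorem}\label{T.single}
For such designs $\cM=\{0\}$ if and only if there are weights $w_1,\ldots,w_K>0$ and designs $s_1,\ldots,s_K$ such that
\begin{equation}\label{dominant}
|a_{s_kk}|\,w_k>\sum_{j\ne k}|a_{s_kj}|\,w_j,\qquad k=1,\ldots,K.
\end{equation}
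If the nonzero entries of each row have equal absolute values, this holds if and only if the parameters can be ordered so that each appears in a design which otherwise involves only earlier parameters.
\end{theorem}

So identification, which asks for a nonsingular $K\times K$ submatrix, is replaced by generalized diagonal dominance of such a submatrix. The same condition appears in the nonsingularity theorem of Camion and Hoffman (1966) and, for symmetric matrices, in Gaussian message passing (Ruozzi and Tatikonda 2013). The second assertion says that with coefficients $0$ and $\pm1$ a literature can converge only if the parameters could have been found one at a time by Type I analyses.

Next we consider studies that identify most, but not all, directions in the parameter space.

\begin{theorem}\label{T.random}
Let $S=2$ and let the null spaces of $A_1$ and $A_2$ be independent, uniformly distributed subspaces of $\R^K$ of dimension $h\le K/2$. Then the pooled data almost surely identify all parameters, and the following hold.
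\begin{enumerate}
\item[(i)] If $h\ge5\log_2K$ and $V(0)=I$, then with probability at least $1-2K^{-1/2}$ every literature under $\cC_1$ has $V_k(t)\ge1$ for all $k$ and $t$.
\item[(ii)] If $h(h+1)\le K$ then $\cM=\{0\}$ almost surely.
\item[(iii)] If $K\to\infty$ and $\liminf h/\sqrt K>2$, then with probability tending to one $I\in\cM$, so that every parameter has a positive floor.
\end{enumerate}
\end{theorem}

For $h$ between $5\log_2K$ and $\sqrt K-1$, worst--case standard errors make no progress at all while the minimum volume convention converges. Part (iii) uses the connection between correlation matrices and ellipsoid fitting (Saunderson et al.\ 2012) and the sharp threshold for the latter problem (Misiakiewicz and Wen 2026; see also de la Cerda et al.\ 2026, Koehler and Sohn 2026).

\section{Illustrations and applications}

We return to the two applications of Davidov and Rudas (2020) and then compare the conventions in a small example.

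\subsection{Two way ANOVA}

Let $T_1,T_2\in\{0,1\}$ indicate two treatments and let the mean response be
\[
\eta_0+\eta_1T_1+\eta_2T_2+\theta T_1T_2.
\]
Each design consists of some of the four arms, and each of the four coefficients has its own record. Suppose that every arm occurs in some design. The control arm forces the entry of a phantom at $\eta_0$ to vanish. The single treatment arms then do the same for $\eta_1$ and $\eta_2$, and the combination arm does so for $\theta$. Hence $\cM=\{0\}$ and the minimum volume convention converges at the rate $1/t$.

Suppose instead that the results are reported in the orthogonal coding
\[
\beta_0+\beta_1x_1+\beta_2x_2+\beta_3x_1x_2,\qquad x_i=2T_i-1.
\]
The four arms correspond to four orthogonal vectors with entries $\pm1$. If design $s$ omits the arm with vector $z$, then $X_s=zz^T$ has unit diagonal and $A_sX_s=0$. So if no single design has all four arms, $I$ is a phantom, and every valid convention has
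\begin{equation}\label{harmonic}
V_k(t)\ge\Big(\sum_jV_j(0)^{-1}\Big)^{-1}\qquad\text{for all }k,t.
\end{equation}
This is so even though, with equal total numbers in the four arms and a common error variance, the pooled least squares estimators of the $\beta_k$ are uncorrelated and consistent.

Take in particular the three designs of the Type I example in Davidov and Rudas (2020): treatment one against control, treatment two against control, and the combination alone. Null vectors of the first satisfy $z_0=z_2$ and $z_1=z_3$. Those of the second satisfy $z_0=z_1$ and $z_2=z_3$. The phantoms are thus exactly the nonnegative multiples of $I$, and \eqref{harmonic} is the floor. If the four initial standard errors are equal, no amount of replication can reduce any of them by more than half.

\subsection{Drug combination studies}

Let $\eta_k$ be the logarithm of the no--effect probability of drug $k$, and assume Bliss independence. A study that gives drugs $j$ and $k$ together then estimates $\eta_j+\eta_k$. Suppose that only pairs are studied and that they form a connected graph. If the graph has an odd cycle, for example all three pairs among three drugs, the pooled data identify every $\eta_k$.

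A diagonal matrix $M\succeq0$ is a phantom exactly when $M_j=M_k$ along every edge. The floor is therefore again \eqref{harmonic}, with or without an odd cycle. It is the variance that a pooled analysis would approach if the studies had measured the differences $\eta_j-\eta_k$, which leave the common level unidentified. Adding one single drug design to those being replicated removes all nonzero phantoms.

\subsection{A numerical comparison}

Let $K=4$, $q=1$, $V(0)=I$ and
\[
A_1=(-H,\ I),\qquad A_2=(I,\ -H),\qquad H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\]
The null space of $A_1$ contains $(1,0,1,1)^T$ and $(0,1,1,-1)^T$, and that of $A_2$ contains $(1,1,1,0)^T$ and $(1,-1,0,1)^T$. By Lemma \ref{L.stall} in the Appendix, worst--case standard errors never fall below their initial values.

Put $\alpha=\sqrt2-1$ and $\beta=2-\sqrt2$, and let $\Delta_1=\mathrm{diag}(\beta,\beta,-\alpha,-\alpha)$ and $\Delta_2=\mathrm{diag}(-\alpha,-\alpha,\beta,\beta)$. Since $H^2=2I$, both of the matrices
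\[
J_1-\Delta_1=J_2-\Delta_2=\begin{pmatrix}\sqrt2I&-H\\-H&\sqrt2I\end{pmatrix}
\qquad\text{and}\qquad
X=\begin{pmatrix}I&H/\sqrt2\\H/\sqrt2&I\end{pmatrix}
\]
are nonnegative definite. The first shows that $\Delta_1+\Delta_2=(3-2\sqrt2)I\in\cR$. The second shows that every $\Lambda\in\cR$ has
\[
\tr\Lambda=\tr(\Lambda X)\le\tr((J_1+J_2)X)=4(3-2\sqrt2).
\]
By the inequality of arithmetic and geometric means, $\Lambda_*=(3-2\sqrt2)I$. The diagonal entries of $(J_1+J_2)^{-1}$ equal $3$. Table 1 collects these findings.

\begin{table}[h]
\centering
\begin{tabular}{l|c}
Analysis & Variance of each parameter after $n$ rounds\\ \hline
Worst--case standard errors & at least $1$\\
Minimum volume convention & $\sim(3+2\sqrt2)/n\approx5.83/n$\\
Pooled raw data & $\sim3/n$
\end{tabular}
\caption{Reported variances in the four parameter example.}
\end{table}

\section{Summary and discussion}

A literature that passes on only estimates and their variances can become arbitrarily precise exactly when its designs admit no nonzero phantom. In that case it suffices that every study performs a Type II analysis and inflates its variances according to \eqref{minvol}. Otherwise \eqref{floor} gives the best precision that can ever be reported. It can then be improved only by adding designs, reporting different parameters, or passing on more information, such as covariances.

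The scope of these statements should be kept in mind. The floor concerns the precision that can be certified from the records. The actual errors may be smaller, and an investigator who reconstructs the whole history is not bound by it. Floors are approached one parameter at a time, possibly at the expense of the others. Validity is required in all histories, including those involving further parameters. This reflects the analyst's ignorance of where the records came from, although by Remark \ref{R.few} further parameters are not needed for the floors in Sections 4.1 and 4.2.

Several questions remain. The lower bounds are proved for linear updates, nonrandom sequences of studies and records of a common dimension. The convergence of the minimum volume convention does not use the last assumption. Also, the constant in \eqref{limit} is shown to be optimal only within $\cC_2$ and for the determinant criterion. We have not determined the best constant over all valid conventions.

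\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aubrun G, Nechita I (2011). The multiplicative property characterizes $\ell_p$ and $L_p$ norms. arXiv:1102.2618.

Camion P, Hoffman AJ (1966). On the nonsingularity of complex matrices. \emph{Pacific Journal of Mathematics} 17, 211--214.

Cha J, Sasaki Y, Tan NMP (2026). Bounds for standard errors in combined data. arXiv:2606.24867.

Cocci MD, Plagborg--M\o ller M (2025). Standard errors for calibrated parameters. \emph{Review of Economic Studies}; arXiv:2109.08109.

Davidov O, Rudas T (2020). On the use of historical estimates. arXiv preprint.

de la Cerda S, Potechin A, Tulsiani M, Xu J (2026). Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.

Julier SJ (2003). The stability of covariance inflation methods for SLAM. \emph{IEEE/RSJ International Conference on Intelligent Robots and Systems}.

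Julier SJ, Uhlmann JK (1997). A non--divergent estimation algorithm in the presence of unknown correlations. \emph{American Control Conference}.

Koehler F, Sohn Y (2026). Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.

Krivine JL (1976). Sous--espaces de dimension finie des espaces de Banach r\'eticul\'es. \emph{Annals of Mathematics} 104, 1--29.

Misiakiewicz T, Wen GG (2026). The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.

Noack B, Baum M, Hanebeck UD (2011). Automatic exploitation of independencies for covariance bounding in fully decentralized estimation. \emph{IFAC World Congress}.

Ruozzi N, Tatikonda S (2013). Message--passing algorithms for quadratic minimization. \emph{Journal of Machine Learning Research} 14, 2287--2314.

Saunderson J, Chandrasekaran V, Parrilo PA, Willsky AS (2012). Diagonal and low--rank matrix decompositions, correlation matrices, and ellipsoid fitting. arXiv:1204.1220.

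Stolyar AL (2005). On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation. \emph{Operations Research} 53, 12--25.

Vial J, Durrant--Whyte H, Bailey T (2011). Conservative sparsification for efficient and consistent approximate estimation. \emph{IEEE/RSJ International Conference on Intelligent Robots and Systems}.

\endgroup

\newpage
\begin{center}\Large\bf Appendix: Proofs\end{center}

Throughout, $e_k=\widehat\eta_k-\eta_k$. An update transforms the errors of the parameters involved by $e'=We+G\varepsilon$.

\section*{Proof of Theorem \ref{T.power}:}

We use Theorem 1.1 of Aubrun and Nechita (2011), which reads as follows. Let $\nu$ be a norm on the finitely supported real sequences that is invariant under permutations and satisfies $\nu(b\otimes b')=\nu(b)\nu(b')$, where $b\otimes b'$ lists all products $b_ib_j'$. Then $\nu$ is the $\ell_r$ norm for some $r\in[1,\infty]$.

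\begin{proof}
(i) After a change of units $B$, inequality \eqref{Cr} at $c$ is the original inequality at $B^Tc$. So $\cC_r$ is a convention. We show by induction along a history that
\begin{equation}\label{invariant}
\Var(c^Te)\le\|V^{1/2}c\|_r^2
\end{equation}
for all finitely supported $c$, where here $e$ and $V$ refer to all parameters. Taking $c$ supported on one block then gives validity.

Initially \eqref{invariant} holds because $\|\cdot\|_2\le\|\cdot\|_r$. Consider an update $(A,V,G,V')$, and let $\bar c$ be the part of $c$ belonging to the parameters involved. Put $x=\|V^{1/2}W^T\bar c\|_r^r$ and $y=\|V'^{1/2}\bar c\|_r^r$, and let $w$ be the sum of $|V_k^{1/2}c_k|^r$ over the other parameters. Let $\varphi(x)=x^{2/r}$. By \eqref{Cr}, $x\le y$ and $|G^T\bar c|^2\le\varphi(y)-\varphi(x)$. The induction hypothesis and the convexity of $\varphi$ give
\[
\Var(c^Te')\le\varphi(x+w)+\varphi(y)-\varphi(x)\le\varphi(y+w),
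\]
which is \eqref{invariant} after the update.

(ii) For an update put $P=V'^{-1/2}WV^{1/2}$. Let $E$ be the space of finitely supported sequences $u=(u_1,u_2,\ldots)$ in $\R^q$, and fix $u^\circ\in E$ whose only nonzero term is a unit vector. For a finitely supported real sequence $b$, let $u\otimes b\in E$ list the terms $b_iu_k$ according to a fixed enumeration of the pairs $(k,i)$. Let $\cN$ be the set of seminorms $N$ on $E$ such that:
\begin{enumerate}
\item[(a)] $N$ is invariant under permutations of the terms and under orthogonal transformations of individual terms;
\item[(b)] $N((P^T\oplus I)u)\le N(u)$ for all $u$ and all updates in $\cC$, where $P^T$ acts on the leading terms;
\item[(c)] $N(u\otimes(1,1))\ge\sqrt2N(u)$ for all $u$;
\item[(d)] $N(u^\circ)=1$.
\end{enumerate}

\emph{Step 1: $\cN$ is not empty.} At the end of a history let $\xi_k=V_k^{-1/2}e_k$, and define
\[
N_0(u)=\sup\Big\{\Var\Big(\sum_ku_k^T\xi_k\Big)\Big\}^{1/2},
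\]
the supremum being over all histories of $\cC$. Validity gives $N_0(u)\le\|u\|_1$, and a history without updates gives $N_0(u)\ge\|u\|_2$. So $N_0$ is a norm satisfying (d). It is invariant under permutations because the parameters of a history may be relabeled. Running two uncorrelated copies of a history on disjoint sets of parameters gives (c).

Now take a history with final variances $V_k$, any positive definite matrices $\widetilde V_k$, and any orthogonal matrices $O_k$. Change the units of parameter $k$ throughout the history by $B_k=\widetilde V_k^{1/2}O_kV_k^{-1/2}$. The result is a history of $\cC$ with final variances $\widetilde V_k$ and standardized errors $O_k\xi_k$. This completes the proof of (a).

Taking $O_k=I$ shows that the final variances of a history can be prescribed at will without altering $\xi$. Hence any given update in $\cC$ can be appended, on the leading parameters, to a suitably rescaled version of any history. The standardized errors then become $(P\oplus I)\xi$ plus a term uncorrelated with $\xi$. Therefore $N_0(u)^2\ge\Var(u^T(P\oplus I)\xi)$, and taking the supremum over histories gives (b).

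\emph{Step 2: $\cN$ contains a multiplicative norm.} By (a), (d) and averaging over signs, every $N\in\cN$ satisfies $\|u\|_\infty\le N(u)\le\|u\|_1$. Thus $\cN$ is a compact convex subset of $\R^E$ in the topology of pointwise convergence.

For $b\ne0$ define $(L_bN)(u)=N(u\otimes b)$. If $N\in\cN$ then $L_bN$ is a seminorm satisfying (a) and (c). It also satisfies (b). Indeed, $((P^T\oplus I)u)\otimes b$ arises from $u\otimes b$ by applying $P^T$ to finitely many disjoint groups of terms, and by (a) and (b) none of these operations increases $N$. Since $(L_bN)(u^\circ)\ge\max_i|b_i|>0$, the map
\[
\widehat L_bN=\frac{L_bN}{(L_bN)(u^\circ)}
\]
sends $\cN$ continuously into itself. The maps $L_b$ are linear in $N$, and they commute on $\cN$ by (a).

By compactness and Zorn's lemma there is a minimal nonempty compact convex set $\cN_*\subseteq\cN$ that is invariant under all $\widehat L_b$. Fix $b$. By the Schauder--Tychonoff theorem $\widehat L_b$ has a fixed point in $\cN_*$. So for some $\lambda_b>0$ the set
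\[
\{N\in\cN_*:\ L_bN=\lambda_bN\}
\]
is not empty. It is compact and convex, and by commutativity it is invariant under every $\widehat L_{b'}$. By minimality it equals $\cN_*$. Consequently any fixed $N\in\cN_*$ satisfies $N(u\otimes b)=\lambda_bN(u)$ for all $u$ and all $b\ne0$. Taking $u=u^\circ$ gives $\lambda_b=N(u^\circ\otimes b)$.

\emph{Step 3: identification of the norm.} By Step 2, $\nu(b)=N(u^\circ\otimes b)$ is a permutation invariant multiplicative norm. It is therefore the $\ell_r$ norm for some $r\in[1,\infty]$. Property (c) gives $2^{1/r}\ge\sqrt2$, so $r\le2$. Rotating each $u_k$ onto the unit vector appearing in $u^\circ$ shows that $N(u)=\|u\|_r$. Finally, (b) with $u=V'^{1/2}c$ is \eqref{power}.
\end{proof}

\section*{Proof of Theorem \ref{T.floor}:}

We need a duality lemma. For a single subspace it is close to Lemma 3.2 of Saunderson et al.\ (2012). All separation arguments below take place in the space of symmetric block diagonal matrices with the trace inner product.

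\begin{lemma}\label{L.dual}
The set $\cM$ is a closed convex cone. A symmetric block diagonal matrix $M$ belongs to $\cM$ if and only if $\tr(M\Delta)\le0$ for all $\Delta\in\cR$.
\end{lemma}

\begin{proof}
We have $\cM=\bigcap_s\cM_s$, where $\cM_s=\{\bd(X):X\succeq0,\ A_sX=0\}$. Each $\cM_s$ is a convex cone. It is closed because $\tr X=\tr\bd(X)$, so that the matrices $X$ are bounded along a convergent sequence in $\cM_s$.

If $M\in\cM$ and $\Delta_s\preceq J_s$ is block diagonal, then $\tr(M\Delta_s)=\tr(X_s\Delta_s)\le\tr(X_sJ_s)=0$.

If $M\notin\cM_s$, separation gives a block diagonal $\Delta$ with $\tr(M\Delta)>0$ and $z^T\Delta z\le0$ whenever $A_sz=0$. Subtracting a small multiple of $I$ preserves the first inequality and makes the second strict for $z\ne0$. Then $\Delta\preceq aJ_s$ for some $a>0$. For otherwise there would be unit vectors $z_n$ with $z_n^T\Delta z_n>n|A_sz_n|^2$, and a limit point $z$ would satisfy $A_sz=0$ and $z^T\Delta z\ge0$. Taking the other summands to be zero, we get $\Delta/a\in\cR$ and $\tr(M\Delta/a)>0$.
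\end{proof}

\begin{proof}[Proof of the theorem]
\emph{The lower bound.} Let $r$ be given by Theorem \ref{T.power}, and let $p\in[2,\infty]$ be its conjugate exponent. Extend each $W$ by the identity on parameters left out of the update, which preserves \eqref{power}. Then $P^T$ is a contraction for $\|\cdot\|_r$, so $P$ is a contraction for the dual norm $\|\cdot\|_p$. Since $Wz=z$ whenever $Az=0$, it follows that
\begin{equation}\label{null}
\|V(t)^{-1/2}z\|_p\le\|V(t-1)^{-1/2}z\|_p\qquad\text{whenever }A_{s(t)}z=0.
\end{equation}

Let $M$ and $X_s$ satisfy \eqref{phantom}. Let $U$ be uniform on the unit sphere of $\R^d$, with first coordinate $U_1$, and put $Z_s=X_s^{1/2}U$. Then $A_sZ_s=0$. If $Z_{s,k}$ is the $k$th block of $Z_s$, then for every $a\in\R^q$ the variable $a^TZ_{s,k}$ is distributed as $(a^TM_ka)^{1/2}U_1$. Hence the law of $Z_{s,k}$ does not depend on $s$. Neither does
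\[
\Phi(V)=\Big(\sum_k\mathbb E|V_k^{-1/2}Z_{s,k}|^p\Big)^{1/p}=\big\|\,\|V^{-1/2}Z_s\|_p\,\big\|_{L^p},
\]
where for $p=\infty$ the middle expression is read as the largest essential supremum. Applying \eqref{null} to $z=Z_{s(t)}$ shows that $\Phi(V(t))$ is nonincreasing in $t$.

Put $\gamma=\|U_1\|_{L^p}>0$. For every unit vector $a\in\R^q$,
\[
\Phi(V)^2\ge\|a^TV_k^{-1/2}Z_{s,k}\|_{L^p}^2=\gamma^2a^TV_k^{-1/2}M_kV_k^{-1/2}a.
\]
Since $p\ge2$ we have $\|\cdot\|_p\le\|\cdot\|_2$, and the triangle inequality in $L^{p/2}$ gives
\[
\Phi(V)^2\le\Big\|\sum_{i=1}^d(V^{-1/2}Z_s)_i^2\Big\|_{L^{p/2}}
\le\gamma^2\tr(V^{-1/2}X_sV^{-1/2})=\gamma^2\tr(V^{-1}M).
\]
Using the first inequality at $V(t)$ and the second at $V(0)$ proves \eqref{bound}. In particular the infimum in \eqref{floor} is at least the maximum, which exists by compactness.

\emph{The upper bound.} Let $c\ne0$ and let $v$ exceed the maximum in \eqref{floor}. Let $C$ be block diagonal with $k$th block $cc^T/v$ and all other blocks zero. We claim that
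\begin{equation}\label{target}
\Lambda:=V(0)^{-1}+a\Delta\succ C\qquad\text{for some }a>0\text{ and }\Delta\in\cR.
\end{equation}
If not, the convex set $\{V(0)^{-1}-C+a\Delta:a>0,\ \Delta\in\cR\}$ can be separated from the open cone of positive definite matrices. This gives a nonzero $M\succeq0$ such that
\[
\tr\big(M(V(0)^{-1}-C+a\Delta)\big)\le0\qquad\text{for all }a>0,\ \Delta\in\cR.
\]
Letting $a\to\infty$ and using Lemma \ref{L.dual} shows that $M\in\cM$. Taking $\Delta=0$ shows that $c^TM_kc\ge v\tr(V(0)^{-1}M)>0$. This contradicts the choice of $v$ and proves \eqref{target}.

Write $\Delta=\sum_s\Delta_s$ with block diagonal $\Delta_s\preceq J_s$. Run $n\ge a$ rounds in which each study of design $s$ uses \eqref{gls} and publishes $V'^{-1}=V^{-1}+(a/n)\Delta_s$. These matrices stay within $O(1/n)$ of the segment from $V(0)^{-1}$ to $\Lambda$, so they are positive definite for large $n$. Since $(a/n)\Delta_s\preceq(a/n)J_s\preceq J_s$, we have $V'\succeq(V^{-1}+J_s)^{-1}$, and all the updates belong to $\cC_2$. At the end $V_k^{-1}\succ cc^T/v$. Evaluating both quadratic forms at $V_kc$ gives $c^TV_kc<v$.
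\end{proof}

\begin{remark}\label{R.few}
Suppose that $q=1$ and $X_s=z_sz_s^T$ for each $s$, so that $m_k=|z_{s,k}|$ does not depend on $s$. In Sections 4.1 and 4.2 this holds with vectors of signs. Then \eqref{bound} needs validity only in histories confined to $\eta_1,\ldots,\eta_K$. To see this, define $N_0$ on $\R^K$ as in Step 1 of the proof of Theorem \ref{T.power}, using only those histories. Its dual norm $N_0^*$ is invariant under sign changes, lies between $\|\cdot\|_\infty$ and $\|\cdot\|_2$, and makes every $P$ a contraction. As in \eqref{null}, $N_0^*(V(t)^{-1/2}m)$ is nonincreasing. Hence $m_k^2/V_k(t)\le\sum_jm_j^2/V_j(0)$.
\end{remark}

\section*{Proof of Theorem \ref{T.conv}:}

\begin{proof}
Clearly (iv) implies (i), and (i) implies (ii) by \eqref{bound}. If (iii) fails, separating $\cR$ from the positive definite cone gives a nonzero $M$ with $\tr(M\Delta)\le0$ on $\cR$, so (ii) fails by Lemma \ref{L.dual}. Assume now that (iii) holds.

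\emph{Step 1: an upper bound on the precision.} If $\Delta_s\preceq J_s$ for all $s$ and $\sum_s\Delta_s$ is bounded, then each $\Delta_s$ is bounded. Hence $\cR$ is closed. Its nonnegative definite members lie below $\sum_sJ_s$ and so form a compact convex set. Thus $\Lambda_*$ exists, and it is unique by the strict concavity of $\log\det$.

By the Gauss--Markov theorem every update in $\cC_2$ satisfies $V'\succeq WVW^T+GG^T\succeq(V^{-1}+J)^{-1}$, that is, $V'^{-1}-V^{-1}\preceq J$. For a literature run in rounds under $\cC_2$, the convexity of $\cR$ therefore gives
\[
\big(V(nS)^{-1}-V(0)^{-1}\big)/n\in\cR.
\]
It follows that $V(nS)^{-1}/n$ is bounded and that its limit points are nonnegative definite members of $\cR$. This proves the last assertion of the theorem. It also shows that \eqref{limit} will follow once we prove, for the minimum volume convention, that
\begin{equation}\label{growth}
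\liminf_n\frac{y_n}{n}\ge1,\qquad\text{where }y_n=\big\{\det V(nS)\,\det\Lambda_*\big\}^{-1/d}.
\end{equation}

\emph{Step 2: a single study.} Let $\mu_1,\ldots,\mu_d>0$ be the eigenvalues of $V(t)V(t-1)^{-1}$, and put
\[
g_t=\log\det V(t-1)-\log\det V(t)=-\sum_i\log\mu_i.
\]
Let $\Delta\preceq J_{s(t)}$ be block diagonal. An initial part of the segment from $V(t)^{-1}$ towards $V(t-1)^{-1}+\Delta$ consists of inverses of matrices that are feasible in \eqref{minvol}. The derivative of $\log\det$ in this direction is therefore nonpositive, which means that $\tr(V(t)\Delta)\le d-\sum_i\mu_i$. Equivalently,
\begin{equation}\label{onestep}
\tr(V(t)\Delta)+\sum_i(\mu_i-1-\log\mu_i)\le g_t.
\end{equation}
The terms of the sum are nonnegative. Taking $\Delta=0$ shows that $g_t\ge0$, and that all $\mu_i$ are close to $1$ when $g_t$ is small.

\emph{Step 3: a round.} Write $\Lambda_*=\sum_s\Delta_s^*$ with block diagonal $\Delta_s^*\preceq J_s$, and put
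\[
\kappa=\sum_s\|\Delta_s^*\|_{\rm op}/\lambda_{\min}(\Lambda_*)\ge1.
\]
Fix $0<\epsilon<1/\kappa$. Let $\Gamma_n$ be the sum of the $g_t$ over round $n$, and let $\bar V=V((n-1)S)$. By Step 2 there is a $\delta>0$, depending only on $\epsilon$ and $S$, such that $\Gamma_n\le\delta$ implies
\[
-\epsilon\bar V\preceq V(t)-\bar V\preceq\epsilon\bar V
\]
throughout round $n$. Evaluating these quadratic forms on an orthonormal eigenbasis of $V(t)-\bar V$ shows that this matrix has trace norm at most $\epsilon\tr\bar V$. Now sum \eqref{onestep} over the round with $\Delta=\Delta_{s(t)}^*$. If $\Gamma_n\le\delta$ we obtain
\[
\Gamma_n\ge\tr(\bar V\Lambda_*)-\epsilon\tr(\bar V)\sum_s\|\Delta_s^*\|_{\rm op}
\ge(1-\kappa\epsilon)\tr(\bar V\Lambda_*)\ge(1-\kappa\epsilon)\frac{d}{y_{n-1}},
\]
where the last step is the inequality of arithmetic and geometric means. Since $y_n=y_{n-1}\exp(\Gamma_n/d)$, we conclude that, whether or not $\Gamma_n\le\delta$,
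\[
y_n-y_{n-1}\ge\frac{y_{n-1}\Gamma_n}{d}\ge\min\Big\{\frac{\delta y_{n-1}}{d},\ 1-\kappa\epsilon\Big\}.
\]
Thus $y_n$ increases to infinity, and its increments are eventually at least $1-\kappa\epsilon$. As $\epsilon$ is arbitrary, \eqref{growth} and \eqref{limit} follow.

Finally, \eqref{limit} implies $\Gamma_n\to0$. So for large $n$ we have $V(t)\preceq2V((n-1)S)$ throughout round $n$, which gives (iv).
\end{proof}

\section*{Proof of Theorem \ref{T.single}:}

\begin{proof}
Write $M=\mathrm{diag}(m_1^2,\ldots,m_K^2)$ with $m_k\ge0$. A matrix $X_s$ as in \eqref{phantom} is the Gram matrix of vectors $x_k$ with $|x_k|=m_k$ and $\sum_ka_{sk}x_k=0$. Such vectors exist exactly when the lengths $|a_{sk}|m_k$ are the sides of a closed, possibly degenerate, polygon. This observation is classical; see Theorem 3.4 of Saunderson et al.\ (2012) and the references given there. Hence $M\in\cM$ if and only if
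\begin{equation}\label{polygon}
|a_{sk}|m_k\le\sum_{j\ne k}|a_{sj}|m_j\qquad\text{for all }s,k.
\end{equation}
If \eqref{dominant} holds and $m\ne0$, then \eqref{polygon} fails for a $k$ that maximizes $m_k/w_k$ and $s=s_k$.

Conversely, suppose that $\cM=\{0\}$. Then every parameter occurs in some design, since otherwise a coordinate vector would satisfy \eqref{polygon}. Define
\[
F_k(m)=\min_{s:\,a_{sk}\ne0}\ \sum_{j\ne k}\frac{|a_{sj}|}{|a_{sk}|}\,m_j,
\]
so that \eqref{polygon} says $m\le F(m)$ componentwise. For $\epsilon>0$, apply Brouwer's theorem on the unit simplex to the map $m\mapsto F(m)+\epsilon\mathbf1$, normalized to have sum one. This gives a positive vector $w^\epsilon$ in the simplex and a number $\lambda_\epsilon>0$ with
\[
F(w^\epsilon)+\epsilon\mathbf1=\lambda_\epsilon w^\epsilon.
\]
If $\lambda_\epsilon\ge1$ for all $\epsilon$, then a limit point of $w^\epsilon$ as $\epsilon\to0$ is a nonzero solution of \eqref{polygon}, a contradiction. So $\lambda_\epsilon<1$ for some $\epsilon$. Then $F_k(w^\epsilon)<w_k^\epsilon$ for all $k$, which is \eqref{dominant}.

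If the nonzero entries of each row have equal absolute values, \eqref{dominant} implies that all other parameters in design $s_k$ have smaller weight than parameter $k$. Ordering by weight gives the required order. Conversely, given such an order, assign the weight $2^i$ to its $i$th member.
\end{proof}

\section*{Proof of Theorem \ref{T.random}:}

\begin{lemma}\label{L.stall}
Let $q=1$ and $V(0)=I$. Suppose that for every $s$ and $k$ there is a $z$ with $A_sz=0$ and $|z_k|=\|z\|_\infty=1$. Then every literature under $\cC_1$ has $V_k(t)\ge1$ for all $k$ and $t$.
\end{lemma}

\begin{proof}
Updates in $\cC_1$ satisfy \eqref{power} with $r=1$, and hence \eqref{null} with $p=\infty$. If all $V_j(t-1)\ge1$, the vector $z$ belonging to $s(t)$ and $k$ gives $V_k(t)^{-1/2}\le\|V(t-1)^{-1/2}z\|_\infty\le1$.
\end{proof}

\begin{proof}[Proof of the theorem]
Represent the null spaces as the column spaces of independent $K\times h$ standard Gaussian matrices $D_1$ and $D_2$, and let $x_{sk}^T$ be the $k$th row of $D_s$. Since $2h\le K$, the matrix $(D_1,D_2)$ almost surely has full column rank. The null spaces then meet only at zero, which is identification.

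(i) For given $s$ and $k$ take $z=D_sx_{sk}/|x_{sk}|^2$, so that $z_k=1$. Given $x_{sk}$, each other coordinate $z_j$ is centered normal with variance $|x_{sk}|^{-2}$. Therefore
\[
\mathbb P(|z_j|>1)\le\mathbb E\exp(-|x_{sk}|^2/2)=2^{-h/2}.
\]
The hypothesis of Lemma \ref{L.stall} thus fails with probability at most $2K^22^{-h/2}\le2K^{-1/2}$.

(ii) The matrices $X_s\succeq0$ with $A_sX_s=0$ are those of the form $D_sQ_sD_s^T$ with $Q_s\succeq0$. A phantom therefore gives a solution of the $K$ linear equations
\[
x_{1k}^TQ_1x_{1k}=x_{2k}^TQ_2x_{2k},\qquad k=1,\ldots,K,
\]
in the space of pairs of symmetric matrices, which has dimension $h(h+1)$. A fixed nonzero pair satisfies any one equation with probability zero, because the difference of the two sides is a nonzero polynomial in Gaussian variables. The equations are stochastically independent. So each almost surely lowers the dimension of the solution space by one, until that dimension is zero. If $K\ge h(h+1)$, only $Q_1=Q_2=0$ remains.

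(iii) Theorem 1.2(a) of Misiakiewicz and Wen (2026) states the following. If $x_1,\ldots,x_K$ are independent standard Gaussian vectors in $\R^h$, $h\to\infty$ and $\limsup K/h^2<1/4$, then with probability tending to one there is a $Q\succeq0$ with $x_k^TQx_k=h$ for all $k$. Apply this to the rows of $D_1$ and of $D_2$. The matrices $X_s=D_sQ_sD_s^T/h$ satisfy \eqref{phantom} with $M=I$, and \eqref{bound} gives a positive floor for every parameter.
\end{proof}

\end{document}
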